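# Optimal-Size Selection Circuits and Arc-Consistent Encodings of Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection networks give arc-consistent CNF encodings of the constraint $x_1+\dots+x_n<k$ of size $O(n\log k)$. We determine, up to a constant factor, the size of the smallest arc-consistent encoding of any kind. For all $4\le k\le n/2$ it is $\Theta(n\log\log k)$, where size counts literal occurrences. The upper bound uses only Horn clauses with at most three literals. In the same range, the monotone circuit complexity of the $k$-th threshold function is also $\Theta(n\log\log k)$. In particular, majority has monotone complexity $\Theta(n\log\log n)$, and this many min and max gates are necessary and sufficient to find a median. The results are asymptotic, and the constants are large.

## 1 Introduction

A selection network finds the $k$ largest of $n$ inputs by a fixed sequence of comparisons. The sorting network of Ajtai, Komlós and Szemerédi [1] yields selection networks of size $O(n\log k)$. Alekseev [2] proved that this order is optimal for $k\le n/2$, so later constructions [13,19] aimed at the constant factor.

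These networks are a standard way to pass a cardinality constraint to a SAT-solver [4,9,11]. Karpiński and Piotrów [14] reduced the size of pairwise selection networks. They also proved that the usual encoding of *any* selection network preserves arc-consistency. Without arc-consistency, linear size is enough [20]. With it, the best bound for large $k$ reported by Kučera, Savický and Vorel [17], and recently by Krapivin, Przybocki and Subercaseaux [16], is still $O(n\log k)$. The lower bounds in those papers are linear. The literature on monotone circuits for threshold functions has the same gap, between $O(n\log k)$ [15] and linear lower bounds [10, Section 3.4].

In this paper we close both gaps.

**Theorem 1.** *Let $4\le k\le n/2$. The following hold with absolute constants.*

1. *The smallest CNF encoding of $x_1+\dots+x_n<k$ that preserves arc-consistency has $\Theta(n\log\log k)$ literal occurrences.*
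2. *The smallest monotone circuit testing whether $x_1+\dots+x_n\ge k$ has $\Theta(n\log\log k)$ binary gates.*
3. *The smallest circuit of binary min and max gates that outputs the $k$ largest of $n$ inputs in sorted order has $\Theta(n\log\log k+k\log k)$ gates.*

Several tools are borrowed. Simulating negation on inputs of known weight is due to Berkowitz [7]. Running a network backwards appears in Beals, Nishino and Tanaka [6] and, as a propagation argument, in [14]. The link between unit propagation and monotone circuits is from [5,8]. Lemma 2 combines a spectral expander with a small random one, as in [3], and Lemma 9 is an approximate partition in the tradition of [1,19].

Section 2 fixes notation and constructs some partitions. Section 3 gives auxiliary circuits, which Section 4 assembles into a counter for sparse inputs. Section 5 bounds its size and removes the sparsity assumption. Section 6 treats arc-consistency, and Section 7 proves the lower bound.

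## 2 Preliminaries

Logarithms are binary, $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The weight $|x|$ is the number of ones in $x$, and $[\![P]\!]$ is the truth value of $P$. We write $\mathrm{Th}^n_k(x)=[\![\,|x|\ge k\,]\!]$.

**Definition 1 (monotone circuit).** A monotone circuit is an acyclic circuit of binary AND and OR gates and constants. Its size is the number of gates. Its *dual* exchanges AND with OR and 0 with 1. If a circuit computes $f(x)$, its dual computes $\neg f(\neg x)$.

**Definition 2 (encoding).** A CNF formula, possibly with auxiliary variables, *encodes* $|x|<k$ if an assignment to $x$ extends to a model exactly when $|x|<k$. It *preserves arc-consistency* if, whenever $k-1$ inputs are set to true, unit propagation (UP) sets all other inputs to false. Its size is the number of literal occurrences.

**Definition 3 (number).** A *number $a$ of range $R$* is an integer $0\le a\le R$ carried by the $R$ wires $[\![a\ge1]\!],\dots,[\![a\ge R]\!]$.

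**Observation 1.** Monotone circuits can operate on numbers as follows.

- Applying a fixed nondecreasing integer function is free, since it only selects or repeats wires and adds constants.
- In particular, we can *deal* $a$ into $p$ parts $\lfloor(a+i)/p\rfloor$, $0\le i<p$. The parts sum to $a$, and each is $\lfloor a/p\rfloor$ or $\lceil a/p\rceil$.
- A minimum, a maximum or a product with a bit costs $O(R)$ gates, where $R$ is the total range of the operands.
- A sum costs $O(R\log R)$ gates, by sorting all the wires [1].

We use the Margulis–Gabber–Galil expanders [12, Theorem 8.2]. There are eight affine bijections of $\mathbb Z^2$ that define, for every $q$, an undirected 8-regular graph on $\mathbb Z_q^2$ with nontrivial eigenvalues at most $5\sqrt2<8^{0.95}$ in absolute value. Let $\Delta$ be a power of 8. The words of length $\log_8\Delta$ give maps $\pi_1,\dots,\pi_\Delta$ and a $\Delta$-regular graph with eigenvalue bound $\Delta^{0.95}$. By the expander mixing lemma, the number of pairs $(z,i)$ with $z\in A$ and $\pi_i(z)\in B$ is at most
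$$\Delta|A||B|/q^2+\Delta^{0.95}\sqrt{|A||B|}.\tag{1}$$

A partition *isolates* an element of a set $X$ if its class contains no other element of $X$.

**Lemma 1.** *Let $R$ be large, $b\mid R$ and $bs\le R^{0.97}$. There are 200 partitions of $[R]$ into classes of size $b$ such that, for every nonempty $X$ with $|X|\le s$, one of them isolates more than half of $X$.*

*Proof.* Take a random partition and expose the elements of $X$ in turn. Each falls into an occupied class with conditional probability at most $bs/(R-s)\le2R^{-0.03}$. If at most half of $X$ is isolated, this happens at least $|X|/4$ times, which has probability at most $2^{|X|}(2R^{-0.03})^{|X|/4}$. For 200 independent partitions, the union bound over $X$ gives $\sum_{i\ge1}O(R^{-1/2})^i<1$. ∎

**Lemma 2.** *Let $r$ be a large power of 2, let $\Delta$ be the least power of 8 with $\Delta\ge r^{100}$, and let $c=400$. Each set $U_j=\mathbb Z_{2^j}^2\times[\Delta]$, $j\ge0$, has $c$ partitions into classes of size $r$, with the elements of each class labelled $1,\dots,r$. Calling the classes of partition $\gamma$ the $\gamma$-groups, we have:*

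1. *For $j\le h$, reduction modulo $2^j$ maps each $\gamma$-group of $U_h$ bijectively onto a $\gamma$-group of $U_j$ and preserves labels.*
2. *If $X\subseteq U_j$ and $|X|\le|U_j|/\Delta^2$, then some partition isolates at least $|X|/(4c)$ elements of $X$.*

*Proof.* View $(z,i)$ as an edge from a left vertex $z$ to a right vertex $\pi_i(z)$. Apply Lemma 1 to $[\Delta]$ with $b=r$ and $s=4\Delta^{0.95}$. For each side and each of the 200 partitions, group the edges by their endpoint on that side and the class of $i$. Label an edge by the position of $i$ in its class. Property 1 holds because the maps $\pi_i$ commute with reduction.

Call a vertex heavy if it meets more than $s$ edges of $X$. Each side has at most $|X|/s$ heavy vertices. By (1), at most $|X|/s^2+|X|/4\le|X|/2$ edges join two heavy vertices. At every other vertex, one partition isolates at least half of the incident edges of $X$. So there are at least $|X|/4$ pairs consisting of an element and a partition that isolates it. ∎

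## 3 Selectors and priorities

Let $n$ be large, and let $\ell$ be the power of 2 with $\log n\le\ell<2\log n$. Put
$$D=\ell^2,\quad Q=\ell^3,\quad r=L=\ell^{40},\quad \Lambda=\omega=r^2,$$
$$M=16\ell^5\omega,\quad T=8DrM,\quad H=r^{C_1},\quad m=H/L.$$
A quantity is *small* if it is at most $r^{O(1)}$ with an exponent independent of $C_1$. We fix the integer $C_1$ so large that the finitely many small bounds below are at most $H/r$, and $\Lambda\mid m$. Note that $\log H=O(\log\log n)$.

The plan is to sort the input in *rows* of about $H$ wires. A tiny fraction of each row is set aside for control, where polylogarithmic overhead is affordable. The rest of the row enters only a constant number of *selectors*. A selector reports one of its rows, and it can be redirected many times even though it is monotone. An outdated reading may be too large. We discard enough control wires from such a reading to cancel the excess, so that the maximum of all readings is exact.

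### The selector

**Lemma 3.** *Let $e$ be a set of $\sqrt r$ rows. For $u,v\in e$ and $0\le\rho<L$, suppose we are given numbers $a_u$ of range $H$, generations $g_u$ of range $\ell^9$, and ticks $\sigma_{v,u,\rho}$ of range $m/\Lambda$, with*
$$|a_v-\Lambda L\,\sigma_{v,u,\rho}|\le\Lambda L.\tag{2}$$
*Put $\sigma_{e,u}=\sum_{v\in e\setminus\{u\}}\sum_\rho\sigma_{v,u,\rho}$. A monotone circuit of size $O(\sqrt r\,H\log H)$ computes a number $S$ such that*
$$S=a_u+\sigma_{e,u}+\kappa g_u\quad\text{whenever }g_u>g_v\text{ for all }v\in e\setminus\{u\}.$$
*Here $\kappa$ depends only on the parameters.*

*Proof.* Let $\bar a_v=\lfloor a_v/L\rfloor$. Deal $a_v$ into $L$ parts $a_v^\rho\in\{\bar a_v,\bar a_v+1\}$. By (2), $|a_v^\rho-\Lambda\sigma_{v,u,\rho}|\le\Lambda$. Compute
$$s=\max_v(\bar a_v+mg_v),$$
$$f^\rho=\sum_{v\in e}\max\Big(a_v^\rho+2\Lambda g_v,\ \max_{w\ne v}\Lambda(\sigma_{v,w,\rho}+2g_w)\Big).$$
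Starting from $f^\rho$, apply the map $f\mapsto\lceil(f+s)/2\rceil$ exactly $\log\Lambda$ times. The result is $S^\rho=s+\lceil(f^\rho-s)/\Lambda\rceil$. Output $S=\sum_\rho S^\rho$.

Suppose that $u$ has the strictly largest generation $g$. Then $s=\bar a_u+mg$. For fixed $v$ and $\rho$, the values $a_v^\rho$ and $\Lambda\sigma_{v,w,\rho}$ differ pairwise by at most $2\Lambda$. Hence every maximum in $f^\rho$ is attained by the term containing $g_u$, and
$$f^\rho-s=(a_u^\rho-\bar a_u)+\Lambda\Big(\sum_{v\ne u}\sigma_{v,u,\rho}+(2\sqrt r-m/\Lambda)g\Big).$$
The first bracket is 0 or 1. Therefore
$$S^\rho=a_u^\rho+\sum_{v\ne u}\sigma_{v,u,\rho}+(m+2\sqrt r-m/\Lambda)g.$$
Summing over $\rho$ gives the formula for $S$.

The number $s$ is computed once, with $O(\sqrt r\,m\ell^9\log H)$ gates. Each $f^\rho$ costs $O(\sqrt r\,m\log H)$, provided that the inner maximum is taken before multiplying by $\Lambda$. After $i$ averaging steps the range is $O(\sqrt r\,m2^{-i}+m\ell^9)$. These ranges sum to $O(\sqrt r\,m)$. As $mL=H$ and $\ell^9\le L$, the size bound follows. ∎

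### Priorities

Consider a group of $r$ rows. Apply Lemma 1 to it with $b=\sqrt r$ and $s=4DQ=4\ell^5$, and call the classes *cells*. Every row lies in 200 cells.

Let $z=(z_{u,i})$ be an $r\times Q$ matrix of numbers of range $M$. Row $u$ is *wanted* if some column $i$ has $z_{u,i}=M$ and at most $4D$ positive entries.

**Lemma 4.** *A small monotone circuit computes priorities $p_u(z)$ of range $2QM$ such that:*

1. *Raising every entry of $z$ by at most $\delta$ raises every priority by at most $Q\delta$.*
2. *Every wanted row $u$ lies in a cell whose other rows $v$ satisfy $p_v\le p_u-2\omega$.*

*Proof.* Let $\theta_i$ be the $(4D+1)$-th largest entry of column $i$, and let $\theta=\sum_i\theta_i$. Compute
$$b_u=\max_i\Big(z_{u,i}+\sum_{i'\ne i}\theta_{i'}\Big).$$
Then $b_u\le\theta+M$, with equality for wanted rows. The set $X=\{u:b_u>\theta\}$ has at most $4DQ$ elements.

Starting from $p=b$, repeat the simultaneous update
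$$p_u\leftarrow\max\big(b_u,\min(b_u+M/2,\ p_u^*)\big),\qquad p_u^*=2\omega+\min_{e\ni u}\ \max_{v\in e\setminus\{u\}}p_v.$$
The values never decrease, so $rM$ rounds reach a fixed point. The update is monotone and commutes with adding one constant to all of $b$ and $p$. This proves property 1.

By Lemma 1, we can list $X$ as $u_1,u_2,\dots$ so that each $u_i$ has a cell containing no later member. Rows outside $X$ have priority at most $\theta+M/2$. By induction on $i$, both $p^*_{u_i}$ and $p_{u_i}$ are at most $\theta+M+2\omega i$. Since $2\omega|X|\le M/2$, a wanted row has $p_u^*\le b_u+M/2$. Hence $p_u\ge p_u^*$, which is property 2. ∎

### Certified readings

For $\varepsilon\in\{0,1\}$, define the generations $g_v^\varepsilon(z)=\lfloor(p_v(z)+\varepsilon\omega)/(2\omega)\rfloor$. They are at most $\ell^9$. A *reading* is a triple $\alpha=(e,\varepsilon,g)$, where $e$ is a cell and $0\le g\le\ell^9$. It is *valid for* $u\in e$ if $g_u^\varepsilon=g$ and $g_v^\varepsilon<g$ for all other $v\in e$.

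**Lemma 5.** *Let $w$ be the sum of the entries of $z$. Let $W$ be a number of range $rQM$ with $w\le W\le w+rQ$. For each reading $\alpha=(e,\varepsilon,g)$ and each $u\in e$, a small monotone circuit computes a bit $\chi_{u,\alpha}$ and a number $W_{u,\alpha}\le W$ such that:*

1. *If $\chi_{u,\alpha}=1$ and $\alpha$ is not valid for $u$, then $W_{u,\alpha}\le W-L$.*
2. *If $u$ is wanted, then some $\alpha$ is valid for $u$ and has $\chi_{u,\alpha}=1$ and $W_{u,\alpha}=W$.*

*Proof.* For $0\le\mu\le rQM$, let $z^\mu$ have the entries $\mu+L-(w-z_{v,i})$, clipped to $[0,M]$. Say that $\mu$ *passes* if
$$g_u^\varepsilon(z)\ge g,\qquad g_u^\varepsilon(z^\mu)\le g,\qquad g_v^\varepsilon(z^\mu)<g\ \text{ for all }v\in e\setminus\{u\}.$$
The number $w-z_{v,i}$ is the sum of the other entries. So the negated wires of $z^\mu$ are computed monotonically from $z$, and the dual of the priority circuit tests the last two conditions. Let $\chi_{u,\alpha}$ state that some $\mu$ passes. Let $W_{u,\alpha}$ be the maximum of $\min(W,\mu)$ over passing $\mu$, or 0 if none passes.

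If $\mu$ passes and $w\le\mu+L$, then $z\le z^\mu$, so $\alpha$ is valid. Thus for an invalid reading every passing $\mu$ satisfies $\mu<w-L\le W-L$. This is property 1.

For property 2, take the cell from Lemma 4. Choose $\varepsilon$ with $(p_u+\varepsilon\omega)\bmod2\omega<\omega$, and put $g=g_u^\varepsilon(z)$. This reading is valid, and it stays valid if the priorities rise by at most $\omega$. For $\mu=W$ we have $z\le z^\mu\le z+L+rQ$ entrywise. Since $Q(L+rQ)\le\omega$, this $\mu$ passes. ∎

## 4 New smaller counting circuits

We now count the ones in a sparse input. Take the sets $U_j$ of Lemma 2. Pad the input with zeros and cut it into $N=|U_h|$ rows of length
$$\ell rT+H(1+cr/\Lambda)\le2H,$$
with $h$ minimal. Then $h<\ell$ and $NH=\Theta(n)$. Throughout this section we assume
$$|x|\le TN/\Delta^2.\tag{3}$$

Rows are indexed by $U_h$. A *block of level $j$* is a fibre of the map $U_h\to U_j$, and we identify it with its element of $U_j$. It has $E=4^{h-j}$ rows and, if $j<h$, four children. The letter $E$ always refers to the level under discussion. Numbers that have no further use for control are put in a *pool*, to be added at the end.

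### Splitting the rows

Sort every row. Its first $\ell rT$ wires form its *head*. Cut the remaining wires into $m/\Lambda$ consecutive periods of length $\Lambda L+crL$.

In each period of row $v$, assign $\Lambda L$ wires to the *body* $a_v$. Assign one wire to each of $crL$ ticks $\sigma^\gamma_{v,u,\rho}$, where $\gamma$ is a partition, $u$ lies in the $\gamma$-group of $v$, and $0\le\rho<L$. We say that this tick is *given to* $u$. If exactly $i$ periods are filled with ones, then every tick is $i$ or $i+1$, and $i\Lambda L\le a_v\le(i+1)\Lambda L$. So (2) holds.

Deal each head into $\ell$ parts of range $rT$. Use one part for each level and pool the others. For a block $B$ of level $j$, let $\tau_B$ be the sum of the level-$j$ parts of its rows. Put
$$t_B=\min\big((\tau_B-TE)^+,\,TE\big)$$
and pool $\tau_B-t_B$. Call $B$ *full* if $t_B=TE$.

**Observation 2.** By (3), at most $|U_j|/\Delta^2$ blocks of level $j$ have $t_B>0$. In particular, no block of level 0 is full. A row with nonzero body contributes $rT$ to $\tau_B$, so a block that is not full has fewer than $2E/r$ such rows.

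### Signals

The next circuit finds, for each full block, a group in which it has few competitors. It only moves ones, and never copies them.

**Circuit 1 (signals of level $j$).** Let $\beta=TE/(4D)=2rEM$. In stage $d=1,\dots,D$, use partition $\gamma(d)=d\bmod c$ of $U_j$. In each of its groups:

1. Split every current $t_B$ into a fee $\min(t_B,\beta)$, a *signal* $y_{B,d}=\min((t_B-\beta)^+,\beta)$, and a rest $t'_B=(t_B-2\beta)^+$.
2. Let $F$ be the sum of the fees. Set $\varphi=\min((F-\beta)^+,TE)$ and pool $F-\varphi$.
3. For the blocks $B$ in turn, set $(t_B,\varphi)\leftarrow(\min(t'_B,\varphi),\max(t'_B,\varphi))$. Pool the final $\varphi$.

**Lemma 6.** *After stage $D$, all $t_B$ are zero. For every block $B$ that was full at the start, there is a stage $d$ at which $y_{B,d}=\beta$ and at most $4D$ blocks of its group have a positive signal.*

*Proof.* A zero $t_B$ stays zero. If $B$ is the only positive block in its group, then step 2 gives $\varphi=0$, and $t_B$ becomes zero. By Lemma 2 and Observation 2, every $c$ stages remove at least a $1/(4c)$ fraction of the positive blocks. So $D=\ell^2$ stages remove them all.

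Let $B$ be full. As long as step 2 gives $\varphi=TE$ in its group, $t_B$ loses only $2\beta$ per stage, hence at most $TE/2$ in total. So there is a first stage at which step 2 gives $\varphi<TE$. At its start $t_B\ge TE/2\ge2\beta$, so the signal is $\beta$. Moreover $F<(4D+1)\beta$, and every block with a positive signal has paid the fee $\beta$. ∎

From now on, "full" refers to the initial value of $t_B$.

Put $z_{B,d}=\lfloor y_{B,d}/(2rE)\rfloor$. Deal $y_{B,d}$ into $2rE$ parts of range $M$, each equal to $z_{B,d}$ or $z_{B,d}+1$. For every block $B'$ in the $\gamma(d)$-group of $B$, including $B$ itself:

- give one part to each of the $E$ rows of $B'$;
- give another $E$ parts to the block $B'$, and call their sum $\zeta_{B,B',d}$.

Let $A_u$ be the sum of all ticks and parts given to row $u$. Its range is $O(H/r)$. Let $Z_B$ be the sum of all numbers $\zeta$ given to $B$ or to its descendants. Its range is $E$ times a small quantity. Define
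$$V_B=\sum_{u\in B}(a_u+A_u)+Z_B.$$
Every one of the input is now accounted for exactly once:
$$|x|=\text{pool}+\sum_{B\in U_0}V_B.\tag{4}$$

### Channels

Fix a $\gamma$-group $G$ of rows. Its matrix $z$ has a column for each pair $(j,d)$ with $\gamma(d)=\gamma$, and is padded with zero columns to width $Q$. The entry of row $v$ is $z_{B,d}$, where $B$ is the level-$j$ block containing $v$.

By Lemma 2(1), each $u\in G$ has been given exactly one part for each of these entries. Their sum $W_u$ therefore satisfies $w\le W_u\le w+rQ$. Build the priorities of Lemma 4 and, for each $u$, the circuits of Lemma 5 with $W=W_u$. For each cell $e$ and each $\varepsilon$, build a selector with generations $g^\varepsilon$ and ticks $\sigma^\gamma$. Call its output $S_{e,\varepsilon}$.

The *record* of $u$ in $G$ consists of $\bar a_u=\lfloor a_u/L\rfloor$ and, for each reading $\alpha=(e,\varepsilon,g)$, the three entries
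$$\chi_{u,\alpha},\qquad\sigma_{e,u},\qquad P_{u,\alpha}=W_{u,\alpha}+(A_u-W_u-\sigma_{e,u}).$$
All three are constant zero if $u\notin e$. The bracket is the sum of the remaining summands of $A_u$, so no subtraction is performed.

A *channel* is a triple $(j,d,o)$, where $o$ is a residue class of labels modulo some integer $p\le\ell^3$. There are at most $\ell^6$ classes $o$ and at most $\ell^9$ channels. A level-$j$ block $B$, and each of its rows, is *open* in the channel if its label in partition $\gamma(d)$ lies in $o$ and $z_{B,d}\ge L$.

**Circuit 2 (channel $(j,d,o)$ in a $\gamma(d)$-group $G$ of rows).**

1. Take the entrywise maximum of the records of the open rows of $G$. Call its entries $\bar a,\chi_\alpha,\sigma_\alpha,P_\alpha$.
2. Output
$$Y_G=\max_{\alpha=(e,\varepsilon,g)}\ \chi_\alpha\cdot\Big(\min\big((S_{e,\varepsilon}-\kappa g)^+,\ L\bar a+L+\sigma_\alpha\big)+P_\alpha\Big).$$

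**Lemma 7.** *If $G$ has no open row, then $Y_G=0$. If $u$ is its only open row, then $Y_G\le a_u+A_u$, with equality if $u$ is wanted.*

*Proof.* The first claim is immediate. For the second, consider a reading with $\chi_\alpha=1$. If it is valid for $u$, then by Lemma 3 the minimum is $a_u+\sigma_{e,u}$. The term is then $a_u+A_u-(W_u-W_{u,\alpha})\le a_u+A_u$. If it is invalid, the minimum is at most $a_u+L+\sigma_{e,u}$, and Lemma 5(1) cancels the excess $L$. Lemma 5(2) gives equality for a wanted row. ∎

### Blocks

**Circuit 3 (estimates $X_B$).** Process the levels $j=h,\dots,0$. Let $X_B$ be the largest of the following candidates, truncated at $EH/\ell^{20}$.

1. If $B=\{u\}$, take $A_u+Z_B$. Otherwise take the sum of the estimates of the four children and the numbers $\zeta$ given to $B$.
2. For every channel $(j,d,o)$ such that $o$ contains the label of $B$ in partition $\gamma(d)$, take
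$$\min\Big(\sum_GY_G,\ \sum_{u\in B}(L\bar a_u+L+A_u)\Big)+\Big(Z_B-\sum_{B'}\zeta_{B',B,d}\Big).\tag{5}$$
Here $G$ runs over the $\gamma(d)$-groups of the $E$ rows of $B$. The block $B'$ runs over the other blocks in the $\gamma(d)$-group of $B$ with labels in $o$. The last bracket is again a sum of remaining summands.

**Lemma 8.** *We have $X_B\le V_B$ for every block, with equality at level 0.*

*Proof.* The first candidate is at most $V_B$ by induction. Consider (5). If no $B'$ is open, Lemma 7 bounds the minimum by $\sum_{u\in B}(a_u+A_u)$. If some $B'$ is open, the minimum exceeds this sum by at most $EL$, while $\zeta_{B',B,d}\ge Ez_{B',d}\ge EL$. In both cases (5) is at most $V_B$.

We prove equality, by induction from level $h$, for every block $B$ with no full proper ancestor. Apply Observation 2 to the parent of $B$, or to $B$ itself at level 0. It shows that at most $8E/r$ rows of $B$ have nonzero body. So $V_B=O(EH/r)$, and truncation has no effect.

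Suppose that $B$ is not full. If it is a single row, its body is zero. Otherwise its children satisfy the induction hypothesis. In both cases the first candidate equals $V_B$.

Suppose that $B$ is full, and take $d$ from Lemma 6. Consider the absolute differences between the label of $B$ and the labels of the other blocks of its group with positive signal. Their product is at most $r^{4D}$, which is less than $\operatorname{lcm}(1,\dots,\ell^3)=2^{\Omega(\ell^3)}$. So some $p\le\ell^3$ divides none of them.

Let $o$ be the class of the label of $B$ modulo $p$. In this channel every $B'$ has signal zero, so nothing is removed from $Z_B$. Since $z_{B,d}=M$, each row of $B$ is wanted and is the only open row of its group. By Lemma 7, (5) equals $V_B$. ∎

By (4), the pool and the estimates of level 0 add up to $|x|$.

## 5 Sizes of the new circuits

**Theorem 2.** *There is a constant $C\ge1$ such that, for large $n$ and $K\le n/\log^Cn$, the number $\min(|x|,K)$ is computed by a monotone circuit of size $O(n\log\log n)$.*

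*Proof.* Both $H$ and $\Delta$ are $\ell^{O(1)}$, so for a suitable $C$ the condition $|x|\le K$ implies (3). Keep the first $K$ output wires of the circuit of Section 4. They are correct when $|x|\le K$. By monotonicity they are all 1 on heavier inputs.

We count gates per row, amortized. Every sum costs $O(\ell)$ gates per wire or less.

| Part | Gates per row |
|---|---|
| Sorting the rows | $O(H\log H)$ |
| Selectors, $O(1)$ of which contain any given row | $O(H\log H)$ |
| Heads, Circuit 1, the pool, sums of the $\zeta$'s, Lemmas 4 and 5 | small |
| Records, of $O(\ell^9H/r)$ nonconstant wires each, and step 1 of Circuit 2 | $O(\ell^{18}H/r)$ |
| Step 2 of Circuit 2, with $\ell^9$ channels and $O(\sqrt r\,\ell^9)$ readings per group | $O(\ell^{18}H\log H/\sqrt r)$ |
| The sums of $Y_G$, $\bar a_u$ and $A_u$ in (5) | $O(\ell^{10}H/r)$ |
| Candidates, $O(\ell^8)$ per block on at most $\ell$ levels, and the final sum | $O(H/\ell^{10})$ |

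In (5) we sum the $\bar a_u$ before multiplying by $L$. When forming a candidate, we first truncate its operands at $EH/\ell^{20}$, which does not change $X_B$.

Since $r=\ell^{40}$, the total is $O(NH\log H)=O(n\log\log n)$. ∎

The parameters of Section 3 are no longer needed. Note that padding the input never spoils the hypothesis of Theorem 2, because $n/\log^Cn$ is eventually increasing.

**Lemma 9.** *Let $n$ be large, $1\le k\le n$ and $K=\lfloor n/\log^Cn\rfloor$. After padding with zeros to at most $4n$ wires, there is a comparator network of size $O(n\log\log n)$ whose outputs split into two parts:*

- *an upper part of at most $k+n/\log n$ wires, which has at most $K$ zeros if $|x|\ge k-1$;*
- *a lower part, which has at most $K$ ones if $|x|\le k$.*

*Proof.* Let $\Delta$ be the least power of 8 with $\Delta^{0.05}\ge\log^{C+1}n$, and let $q=\lceil\sqrt n/\Delta\rceil$. Form bins of $\Delta^2$ wires, indexed by $\mathbb Z_q^2$. Sort bin $z$, deal it into $\Delta$ parts, and send part $i$ to bin $\pi_i(z)$. Then sort every bin again.

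The new count $y_z$ is within $\Delta$ of the average of the old counts over the neighbours of $z$. The eigenvalue bound and the Cauchy–Schwarz inequality give
$$\sum_z\big|y_z-|x|/q^2\big|\le q\cdot\Delta^{-0.05}\cdot q\Delta^2+q^2\Delta=o(K).$$
Let the upper part consist of the first $\lceil k/q^2\rceil$ wires of every bin. If $|x|\in\{k-1,k\}$, the upper zeros and lower ones together number $\sum_z|y_z-\lceil k/q^2\rceil|\le o(K)+2q^2\le K$. Other weights follow by monotonicity. ∎

**Theorem 3.** *Let $4\le k\le n$. The function $\mathrm{Th}^n_k$ has a monotone circuit of size $O(n\log\log k)$. The number $\min(|x|,k)$ has one of size $O(n\log\log k+k\log k)$.*

*Proof.* For bounded $k$, use a selection network. So let $k$ be large.

If $n>k^2$, cut the padded input into segments of length $k^2$ and apply Theorem 2 to each with $K=k$. A selection network on the resulting $O(n/k)$ wires finishes both tasks with $O(n)$ more gates.

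If $n\le k^2$, then $\log n\le2\log k$. Apply Lemma 9. Apply Theorem 2 to the lower part, padded with zeros, and its dual to the upper part, padded with ones. This computes the numbers
$$a=\min(\text{lower ones},K),\qquad b=(K-\text{upper zeros})^+.\tag{6}$$
On inputs of weight $k-1$ or $k$, the sum $a+b$ differs from $|x|$ by a fixed constant. It costs $O(K\log K)=O(n)$ gates, and one of its wires separates these two weights. By monotonicity, that wire computes $\mathrm{Th}^n_k$.

For the second task, add $a$ to the wires of the upper part, with $O(n+k\log k)$ gates. The sum is $|x|$ whenever $|x|\le k$, so its first $k$ wires are the required output. ∎

## 6 Arc-consistency

The arc-consistency theorem of [14] concerns comparator networks and does not apply to our circuits. We therefore compute the forced literals explicitly. To *invert* a set of wires is to compute their negations by a monotone circuit that is correct under a stated promise.

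**Observation 3** (cf. [6,14]). If $u=s\vee t$ and $v=s\wedge t$, then $\neg s=\neg u\vee(\neg v\wedge t)$, and symmetrically for $t$. So the negated outputs of a comparator network give its negated inputs with four more gates per comparator. If a set of wires has known weight, its sorted outputs are constants. Hence $O(n/\log n)$ wires of known weight can be inverted with $O(n)$ gates.

**Lemma 10.** *Let $n$ be large and $K\le n/\log^Cn$. Given $x\in\{0,1\}^n$ with $|x|\le K$, together with the number $K-|x|$, one can invert $x$ with $O(n\log\log n)$ gates.*

*Proof.* Let $p=\lceil\log n\rceil$. Sort the padded input in rows of length $p^2$, obtaining counts $y_u$. Write $y_u=ph_u+e_u$ with $0\le e_u<p$.

The wires of $h_u$ are among those of $y_u$. Count all the other wires by Theorem 2. This count, the numbers $h_u$ and the number $K-|x|$ occupy $O(n/p)$ wires of total weight $K$. Invert them by Observation 3. Now $O(n)$ gates compute all remainders:
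$$[\![e_u\ge i]\!]=\bigvee_j\big([\![y_u\ge pj+i]\!]\wedge[\![h_u\le j]\!]\big)\qquad(1\le i<p).$$

Compute $p\sum_uh_u$ as a number of range $K$. Together with the numbers $e_u$ and $K-|x|$, it again occupies $O(n/p)$ wires of total weight $K$. Invert these as well. For $0\le i<p$,
$$[\![y_u<pj+i]\!]=[\![h_u<j]\!]\vee\big([\![h_u\le j]\!]\wedge[\![e_u<i]\!]\big).$$
This inverts the sorted rows, and Observation 3 then inverts $x$. ∎

**Theorem 4.** *For $4\le k\le n$, inputs of weight $k-1$ can be inverted with $O(n\log\log k)$ gates.*

*Proof.* We follow the cases of Theorem 3. For bounded $k$, apply Observation 3 to a selection network, whose outputs are constant under the promise.

If $n>k^2$, invert the segment counts through the final selection network. Read backwards, the negated wires of a segment count $y$ form the number $k-y$. So Lemma 10 applies to each segment.

If $n\le k^2$, the numbers $a$ and $b$ in (6) have a known sum. Thus $K-a$ equals $b$ plus a constant, and Lemma 10 inverts the lower part. The dual of Lemma 10 inverts a vector with at most $K$ zeros, given its number of zeros. For the upper part this number is $K-b$, which equals $a$ plus a constant. Finally, apply Observation 3 to the network of Lemma 9. ∎

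For comparison, Valiant [21] inverts inputs of known weight with $O(n\log^2n)$ gates, and the method of [6] uses $O(n\log n)$.

**Theorem 5.** *For $4\le k\le n$, the constraint $|x|<k$ has an encoding by $O(n\log\log k)$ Horn clauses of width at most three that preserves arc-consistency.*

*Proof.* Build a monotone circuit with the outputs $\mathrm{Th}^n_k$ and $o_i=\mathrm{Th}^n_{k-1}\wedge\nu_i$, where $\nu_i$ is the $i$-th output of Theorem 4. Here $\mathrm{Th}^n_{k-1}$ is $\mathrm{Th}^{n+1}_k$ with one input fixed to 1.

Encode $g=a\vee b$ by $a\Rightarrow g$ and $b\Rightarrow g$. Encode $g=a\wedge b$ by $a\wedge b\Rightarrow g$, and constants by unit clauses. Add the clause $\neg\mathrm{Th}^n_k$ and the clauses $o_i\Rightarrow\neg x_i$.

If $|x|<k$, the true gate values satisfy every clause. For any set of true inputs, UP derives all gates that evaluate to 1 on that set. With $k$ true inputs it reaches a conflict. With $k-1$ it derives $o_i$, and hence $\neg x_i$, for every other input. ∎

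## 7 A matching lower bound

UP need not follow a fixed order, so we allow cycles. A *cyclic circuit* is a monotone circuit whose graph may contain cycles. For $S\subseteq[n]$, let $\mathrm{cl}(S)$ be the least set of nodes that contains the inputs in $S$ and the constants 1 and is closed under the gates. The circuit accepts $S$ if its output lies in $\mathrm{cl}(S)$.

**Theorem 6.** *For $4\le k\le n/2$, every cyclic circuit for $\mathrm{Th}^n_k$ has size $\Omega(n\log\log k)$.*

*Proof.* Every input must be read, which settles bounded $k$. For large $k$, fix $k-\lfloor k/20\rfloor$ inputs to 1. At least half of the inputs remain, so after renaming we may assume $k\le n/20$. Insert copying gates so that all in-degrees and out-degrees are at most 2. This changes the size by a constant factor.

Let the circuit have at most $tn$ nodes, where $t$ is an integer. We show that $k\le2^{2^{O(t)}}$. Otherwise we will find a set of $k-\delta$ inputs and $\delta$ further inputs whose effects stay local and never meet.

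Put $\rho=10t$ and $b=2^{\rho+1}$. Let the *ball* $B_i$ consist of the nodes at directed distance at most $\rho$ from input $i$. Each ball has fewer than $b$ nodes, and each node lies in fewer than $b$ balls. For $0\le j\le10b$, put $\theta_j=(2b)^j$ and
$$C_j(S,i)=\bigcup_{A\subseteq[i],\ |A|\le\theta_j}\mathrm{cl}(S\cup A).$$
These sets increase with $j$, $S$ and $i$. Define
$$\Psi(S)=\sum_{i=1}^n\sum_{j=0}^{10b}|B_i\cap C_j(S,i)|\le11b^2n.$$
Let $Z=4b^3\theta_{10b}$ and $\Phi=110b^2$. Since $Z^{\Phi+1}=2^{2^{O(t)}}$, it suffices to refute $k\ge Z^{\Phi+1}$.

*A stable set.* For $1\le a\le\Phi+1$, let $\psi_a$ be the maximum of $\Psi(S)$ over $|S|\le k-Z^a$. Some $a\le\Phi$ has $\psi_a-\psi_{a+1}\le n/10$. Put $\delta=Z^a$ and let $S$ attain $\psi_{a+1}$, so that $|S|\le k-Z\delta$.

For $U\supseteq S$, call $i$ *stable for $U$* if $B_i\cap C_j(U,i)=B_i\cap C_j(S,i)$ for all $j$. If $|U|\le k-\delta$, then at most $n/10$ indices are unstable.

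*Masks.* For $j<10b$, consider the conditions
$$B_i\cap C_{j+1}(S,i)=B_i\cap C_j(S,i),\qquad|C_j(S,i)\setminus C_j(S,i-1)|\le\rho.\tag{7}$$
For fixed $i$, the first fails for at most $b$ values of $j$. For fixed $j$, the differences in the second are disjoint, so it fails for at most $n/10$ values of $i$. Hence we can fix $j$ such that (7) holds on a set $I$ of at least $0.8n$ indices.

For $i\in I$, choose one witnessing set for each node of $B_i\cap C_j(S,i-1)$, and let $A_i$ be their union. Then $A_i\subseteq[i-1]$ and $|A_i|\le b\theta_j$.

*Many masks at once.* For $J\subseteq I$ with $|J|\le2b^2\delta$, put
$$F(J)=S\cup\bigcup_{i\in J}A_i\cup[p],$$
where $p\ge0$ is least such that $|F(J)|=k-\delta$. This is possible because the masks add at most $Z\delta/2$ elements. For $i\in J$, write $U_i=F(J\setminus\{i\})$. Adding a mask cannot increase $p$, so $F(J)\subseteq U_i\cup A_i$.

Choose the $2b^2\delta\le k$ elements of $J$ at random without replacement. Call $i\in J$ *good* if it is stable for $U_i$ and $i\notin U_i$. Given the other elements, $i$ is uniform among at least $0.75n$ indices, of which at most $0.15n$ are not good. So for some $J$ at least half of the elements are good.

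Each ball meets fewer than $b^2$ balls. We can therefore pick a set $J^*$ of $\delta$ good indices with pairwise disjoint balls. Write $F=F(J)$, and note that $J^*\cap F=\emptyset$.

*The contradiction.* For $i\in J^*$, let $D_i=\mathrm{cl}(F\cup\{i\})\setminus\mathrm{cl}(F)$. A node of $D_i\cap B_i$ lies in $C_{j+1}(U_i,i)$, because $|A_i|+1\le\theta_{j+1}$. By stability and (7), it lies in $C_j(S,i)$. It does not lie in $C_j(S,i-1)$, because $S\cup A_i\subseteq F$. Hence $|D_i\cap B_i|\le\rho$.

By induction on the order of derivation, every node of $D_i$ is reached from input $i$ by a simple path inside $D_i$. Such a path has length less than $\rho$, since otherwise its first $\rho+1$ nodes would lie in $D_i\cap B_i$. So $D_i$ and all its immediate successors lie in $B_i$.

It follows that no gate has predecessors in two different sets $D_i$. Thus $\bigcup_{i\in J^*}\mathrm{cl}(F\cup\{i\})$ is closed under the gates. It omits the output, because $|F|+1<k$. But it contains the $k$ inputs of $F\cup J^*$, a contradiction. ∎

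**Proof of Theorem 1.** Part 2 follows from Theorems 3 and 6.

For part 3, the 0–1 principle identifies min/max circuits for this task with monotone circuits for $\min(|x|,k)$. Constants can be eliminated, since no output is constant. The upper bound is Theorem 3. The lower bound combines Theorem 6 with the fact that sorting $k$ bits needs $\Omega(k\log k)$ monotone gates [18].

For part 1, the upper bound is Theorem 5. Conversely, given an encoding, build a cyclic circuit with one node for each literal. A literal is derived if it is a true input, or if some clause contains it and the negations of all other literals of that clause are derived. Using prefix and suffix conjunctions, a clause of width $w$ costs $O(w)$ gates. The output states that two complementary literals are derived. Every input occurs in the formula, so the circuit size is linear in the size of the encoding.

With fewer than $k$ true inputs, the formula has a model in which all derived literals hold, so the output is 0. With $k$ true inputs, arc-consistency derives the negation of one of them from the other $k-1$, so the output is 1. The circuit therefore computes $\mathrm{Th}^n_k$, and Theorem 6 applies. ∎

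The last argument needs only that UP detects every violation of the constraint. So for $4\le k\le n/2$, full arc-consistency costs at most a constant factor more than conflict detection.

## 8 Conclusions

For $4\le k\le n/2$, the optimal size of an arc-consistent encoding of a cardinality constraint is $\Theta(n\log\log k)$. The same holds for monotone threshold circuits, including majority. Selection networks miss this bound by a factor of order $\log k/\log\log k$, and linear size is impossible when $k$ grows.

Our construction does not compete with [14] at practical sizes. It relies on the AKS network and on very large parameters, and Lemma 1 is probabilistic. A practical encoding of size $o(n\log k)$ remains to be found. Also, our lower bound counts literal occurrences, so it gives the number of clauses only for encodings of bounded width. We do not know whether very wide clauses allow fewer.

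## References

1. M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.
2. V. E. Alekseev. Sorting algorithms with minimum memory. *Kibernetika* 5, 1969.
3. N. Alon, M. Capalbo. Explicit unique-neighbor expanders. FOCS 2002.
4. R. Asín, R. Nieuwenhuis, A. Oliveras, E. Rodríguez-Carbonell. Cardinality networks: a theoretical and empirical study. *Constraints* 16, 2011.
5. O. Bailleux. On the CNF encoding of cardinality constraints and beyond. arXiv:1012.3853.
6. R. Beals, T. Nishino, K. Tanaka. On the complexity of negation-limited Boolean networks. *SIAM J. Comput.* 27, 1998.
7. S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
8. C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009.
9. M. Codish, M. Zazon-Ivry. Pairwise cardinality networks. LPAR 2010.
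10. P. E. Dunne. *The Complexity of Boolean Networks*. Academic Press, 1988.
11. N. Eén, N. Sörensson. Translating pseudo-Boolean constraints into SAT. *JSAT* 2, 2006.
12. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS* 43, 2006.
13. S. Jimbo, A. Maruoka. A method of constructing selection networks with $O(\log n)$ depth. *SIAM J. Comput.* 25, 1996.
14. M. Karpiński, M. Piotrów. Smaller selection networks for cardinality constraints encoding. arXiv:1502.04551.
15. M. Kochol. Efficient monotone circuits for threshold functions. *Inf. Process. Lett.* 32, 1989.
16. A. Krapivin, B. Przybocki, B. Subercaseaux. Near-optimal encodings of cardinality constraints. arXiv:2603.28954.
17. P. Kučera, P. Savický, V. Vorel. A lower bound on CNF encodings of the at-most-one constraint. arXiv:1704.08934.
18. E. A. Lamagna, J. E. Savage. Combinational complexity of some monotone functions. 15th Symposium on Switching and Automata Theory, 1974.
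19. N. Pippenger. Selection networks. *SIAM J. Comput.* 20, 1991.
20. C. Sinz. Towards an optimal CNF encoding of Boolean cardinality constraints. CP 2005.
21. L. G. Valiant. Negation is powerless for Boolean slice functions. *SIAM J. Comput.* 15, 1986.
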